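\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\eop}{\hfill$\Box$\medskip}
\title{Estimation in a stratified regression model with censored data when the stratum is an unobserved confounder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the stratified proportional intensity model, each stratum has its own baseline intensity and all strata share a regression parameter. We study this model when the stratum is never observed and the stratum probabilities are arbitrary positive functions of the covariates. The stratum is then an unmeasured confounder, and we assume no proxy or instrument for it. We prove that the regression parameter, including the effect of a binary treatment, is identifiable for any finite and unknown number of strata, provided that the covariates are not collinear and that a continuously distributed covariate has a nonzero coefficient. Suppose also that the baseline intensities differ almost everywhere, that bounds on the parameters and on the number of strata are known, and that the censoring distribution is correctly modelled. We then construct a $\sqrt n$-consistent and asymptotically normal estimator, with consistent estimators of its variance and of the number of strata. Neither the intensities nor the stratum probabilities need be smooth. Finally, when $K$ strata are allowed to be arbitrarily close, we show under boundedness conditions that some polynomial rate is attainable uniformly, and that no uniform rate is faster than $n^{-1/(4K-2)}$.
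\end{abstract}

\section{Introduction}

This paper deals with the stratified proportional intensity model in the case where the stratum is recorded for nobody and may depend on the covariates in an arbitrary way.

In this model (Cox, 1972; Andersen et al., 1993), an individual with covariates $X\in\R^p$ who belongs to the $k$-th of $K$ strata fails with intensity
\begin{equation}\label{model}
\lambda_k(t)\exp(\beta'X),
\end{equation}
where $\lambda_1,\ldots,\lambda_K$ are unspecified. Stratification is a standard way to adjust for a categorical risk factor, such as the stage of a disease. If the stage affects the choice of treatment but is absent from the records, it becomes an unmeasured confounder.

The case of partly recorded strata was studied by Dupuy and Leconte (2009), who found that regression calibration is biased, and by Detais and Dupuy (2008), who proposed a nonparametric maximum likelihood method. The latter work is our starting point. It assumes that $K$ is known, that a positive fraction of every stratum is labelled, that the other labels are missing at random, and that the stratum probabilities are logistic. We ask whether $\beta$ can be estimated at the rate $n^{-1/2}$ without any of these four assumptions.

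Several literatures bear on this question. The classical identification results for mixed proportional hazards take the heterogeneity to be independent of the covariates (Elbers and Ridder, 1982; Heckman and Singer, 1984), or use several durations per individual (Honor\'e, 1993). The asymptotic theory of latent class survival models uses parametric class probabilities (Wong et al., 2022; Fei et al., 2024). Nagpal et al.\ (2021) let these probabilities be flexible, with prediction as their goal. Methods for unmeasured confounding commonly call on instruments (Wang et al., 2023) or on auxiliary measurements of the confounder (Miao et al., 2018; Saha et al., 2026). Latent strata can also be recovered when their distributions belong to a given family whose finite mixtures are identifiable (Gardner, 2020; see also Liu, 2026), but no such family is given in (\ref{model}). For nonparametric components, Henry et al.\ (2014) obtain partial identification when the covariates move only the weights, and Kitamura and Laage (2018) identify mixtures of regressions with additive errors. To our knowledge, neither identifiability nor $\sqrt n$-estimation has been established for (\ref{model}) with unobserved strata and unrestricted stratum probabilities.

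In this work, we show that a continuously distributed covariate with a nonzero effect, such as age, can take the place of the labels. This covariate may itself be confounded. It identifies the whole of $\beta$ for all positive baseline intensities and stratum probabilities, with no exceptional set of parameters. The underlying theorem also covers nonparametric and stratum-specific relative risks. Next, for almost everywhere distinct intensities, bounded parameters and a correctly modelled censoring distribution, we construct an asymptotically normal estimator at the rate $n^{-1/2}$. It uses survival status at $K^2+p+1$ or more times, selects the number of strata, and never estimates the stratum probabilities. Lastly, we give upper and lower bounds on the worst-case cost of nearly identical strata.

Our main tool is a finiteness property for linear relations among powers of analytic functions. Reznick (2001) proved such a property, by a Wronskian argument, for polynomials raised to a common power. We need separate real exponents, and for this we use the linear independence of exponentials of algebraic functions (a classical fact, far extended by Ax, 1971). Analytic cell decomposition (van den Dries and Miller, 1994) lets us apply the result to nonsmooth intensities. The elimination of the stratum probabilities by projection is an instance of the functional differencing of Bonhomme (2012). Our estimation criteria follow Dom\'inguez and Lobato (2004) and Andrews and Shi (2013), and the count of time points uses a dimension argument in the manner of Sontag (2002). The lower bound is by moment matching, and its exponent is the one found for finite mixtures by Heinrich and Kahn (2018).

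Section \ref{data} sets out the data and the assumptions. Section \ref{ident} treats identifiability. The estimator is constructed in Section \ref{est}, and its asymptotic properties and the minimax bounds are stated in Section \ref{asym}. Section \ref{disc} discusses what remains open. All proofs are in the Appendix.

\section{Data structure and model assumptions}\label{data}

Let $T^0$ be a failure time, $S\in\{1,\ldots,K\}$ the stratum and $C$ a censoring time. Given $X$ and $S=k$, the intensity of $T^0$ is (\ref{model}) with $\beta=\beta_0$. The study ends at $\tau<\infty$. We observe $n$ independent copies $\mathcal O_i$ of
\[
\mathcal O=(T,\Delta,X),\qquad T=\min(T^0,C,\tau),\quad \Delta=1\{T^0\le\min(C,\tau)\}.
\]
Write $Y(t)=1\{T\ge t\}$, $\Lambda_k(t)=\int_0^t\lambda_k$, $\Lambda=(\Lambda_1,\ldots,\Lambda_K)$ and $\pi_k(x)=\mathbb P(S=k|X=x)$. The survival function of $T^0$ given $X=x$ is
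\begin{equation}\label{surv}
F(t|x)=\sum_{k=1}^Kq_k(t,x),\qquad q_k(t,x)=\pi_k(x)\exp\{-e^{\beta_0'x}\Lambda_k(t)\}.
\end{equation}
The empirical measure is denoted by $\Pn$, and outer probabilities are used where needed. Each theorem states which of the following conditions it requires.

\begin{description}
\item[(a)] $C$ is independent of $T^0$ given $X$, and $G(t|X)=\mathbb P(C\ge t|X)$ satisfies $G(\tau|X)\ge c_0>0$.
\item[(b)] Each $\lambda_k$ is positive and integrable on $[0,\tau]$. Each $\pi_k$ is measurable, with $\pi_k(X)>0$ almost surely (a.s.).
\item[(c)] $X=(D',Z')'$ is bounded and has a positive definite covariance matrix. The vector $D$ takes finitely many values and may be absent. Given $D$, the vector $Z\in\R^d$, $d\ge1$, has a Lebesgue density.
\item[(d)] The subvector $\beta_{0,Z}$ of coefficients of $Z$ is not zero.
\item[(e)] If $k\ne l$, then $\lambda_k(t)\ne\lambda_l(t)$ for almost every $t\in[0,\tau]$.
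\item[(f)] $\beta_0$ lies in a known compact box $\mathcal B$, and $\max_k\Lambda_k(\tau)\le c_1$ for a known $c_1$. At the times $t_1,\ldots,t_m$ used in Section \ref{est}, $G(t_j|x)=g_j(x,\eta_0)$, where the $g_j$ are known and twice continuously differentiable and $\eta_0$ is finite-dimensional. An estimator satisfying $\widehat\eta_n-\eta_0=\Pn\iota+o_p(n^{-1/2})$ is available, where $\iota=\iota(\mathcal O)$ is square integrable and $\E[\iota|T^0,X]=0$. So are estimates $\widehat\iota_i$ with $n^{-1}\sum_i\|\widehat\iota_i-\iota(\mathcal O_i)\|^2=o_p(1)$.
\item[(g)] There is a value of $D$, of positive probability, given which none of the variables $e^{-\beta_0'X}\log\{\pi_k(X)/\pi_l(X)\}$, $k\ne l$, is a.s.\ constant. (If $D$ is absent, there is no conditioning.)
\end{description}

\noindent\textsc{Remark 1.} Typically $D$ is a treatment indicator and $Z$ contains age. The coefficient of $D$ may be zero. Condition (b) allows any dependence between $S$ and $X$ for which the strata overlap. The intensities may cross, and they may be proportional. Since no label is used, the results also apply to partly labelled samples, whatever the missingness mechanism.

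\medskip
\noindent\textsc{Remark 2.} Condition (f) is used only for estimation. Its censoring part covers a known $G$ and the Kaplan--Meier estimator under independent censoring. Under the usual regularity conditions, it also covers a Cox model for $C$, with $\eta$ collecting the coefficients and the cumulative baseline at the $t_j$ (Andersen et al., 1993). In the last two cases $\iota$ is an integral with respect to the censoring martingale. Condition (g) is not needed for $\beta_0$ or $K$. It serves to follow a stratum over time: if $q_k(t_0,\cdot)=q_l(t_0,\cdot)$, then $\lambda_k$ and $\lambda_l$ can be exchanged after $t_0$ without altering (\ref{surv}).

\section{Identifiability}\label{ident}

We begin with a more general model, in which $e^{\beta'x}$ is replaced by an arbitrary relative risk $r_k(x)$. Let $\delta_y$ be the point mass at $y$.

\begin{theorem}\label{rigid}
Let $\mathcal X$ be any set, and suppose that for all $x\in\mathcal X$ and $t\in[0,\tau]$,
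\[
\sum_{k=1}^K\pi_k(x)e^{-r_k(x)\Lambda_k(t)}=\sum_{l=1}^L\widetilde\pi_l(x)e^{-\widetilde r_l(x)\widetilde\Lambda_l(t)},
\]
where the weights are nonnegative, the relative risks are positive, and the intensities $\lambda_k,\widetilde\lambda_l$ are positive and integrable. Let $N=K+L$. For almost every $t$, there is a set $E_t$ of at most $N^{2N+1}$ numbers such that
\begin{equation}\label{atoms}
\sum_{k=1}^K\pi_k(x)e^{-r_k(x)\Lambda_k(t)}\,\delta_{r_k(x)\lambda_k(t)}
=\sum_{l=1}^L\widetilde\pi_l(x)e^{-\widetilde r_l(x)\widetilde\Lambda_l(t)}\,\delta_{\widetilde r_l(x)\widetilde\lambda_l(t)}
\end{equation}
whenever none of $r_1(x),\ldots,r_K(x)$ belongs to $E_t$.
\end{theorem}

After normalization, each side of (\ref{atoms}) is the distribution of the latent intensity among the survivors at time $t$ with covariate $x$. Differentiating the survival function gives only its mean. By the theorem, the entire distribution is identified for almost every $t$ and $x$ as soon as the variables $r_k(X)$ have no atoms. For model (\ref{model}), this yields:

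\begin{theorem}\label{idbeta}
Consider two specifications of model (\ref{model}), possibly with different numbers of strata, that satisfy (a)--(c) and give the same distribution to $\mathcal O$.

(i) If $D$ is absent, or if one of them satisfies (d), they have the same regression parameter.

(ii) If both satisfy (d) and (e), they have the same number of strata and, for almost every $t$, the same set $\{\lambda_1(t),\ldots,\lambda_K(t)\}$. If one of them also satisfies (g), they have the same pairs $(\pi_k(X),\Lambda_k)$ up to order.
\end{theorem}

\noindent\textsc{Remark 3.} The proof of (i) compares the largest atoms in (\ref{atoms}). The same comparison shows that, with positive weights, a common nonparametric relative risk $r(X)$ without atoms is identified up to a constant factor. It also shows that a scalar discrete $X$ with at least $N^{2N+1}+2$ values is enough for (i).

\medskip
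\noindent\textsc{Remark 4.} A binary covariate alone is not enough. Let $F_x(t)=\exp(-te^{\beta x})$, $x=0,1$. For small $\epsilon>0$, the functions $F_0+\epsilon(F_0-F_1)$ and $F_1+\epsilon(F_1-F_0)$ are survival functions with positive intensities on $[0,\tau]$. Both $F_0$ and $F_1$ are mixtures of them with positive weights, so the same data arise from two strata and a null effect. Nor can the finiteness of $K$ simply be dropped. If the intensity is $\lambda(t)e^{V+\beta'X}$ and $V$ is $N(\mu'X,1)$ given $X$, the data depend on $(\beta,\mu)$ only through $\beta+\mu$.

\section{Minimum distance estimation}\label{est}

Choose times $t_1,\ldots,t_m\in[0,\tau]$, not necessarily in increasing order. Let $U$ and $\widehat U$ be the $m$-vectors with components $Y(t_j)/g_j(X,\eta_0)$ and $Y(t_j)/g_j(X,\widehat\eta_n)$. By (a), $\E[U|X]$ is the vector $F(X)$ with components $F(t_j|X)$.

For a trial number $L$ of strata, let $\Theta_L=\mathcal B\times[-c_1,c_1]^{(m-1)L}$. Its elements are written $\theta=(\beta,a_{jl};2\le j\le m,\,l\le L)$, and we set $a_{1l}=0$. Let $M_\theta(x)$ be the $m\times L$ matrix with entries $\exp(-e^{\beta'x}a_{jl})$. Define $\theta_0\in\Theta_K$ by $\beta=\beta_0$ and $a_{jk}=\Lambda_k(t_j)-\Lambda_k(t_1)$. Then (\ref{surv}) gives
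\[
F(x)=M_{\theta_0}(x)\,(q_1(t_1,x),\ldots,q_K(t_1,x))'.
\]
We use this identity in two ways, neither of which involves the $\pi_k$.

First, $F(x)$ belongs to the convex set $\mathcal M_{\theta_0}(x)$, where $\mathcal M_\theta(x)=M_\theta(x)[\varepsilon,1]^L$. We take $\varepsilon=0$ everywhere except in Theorem \ref{minimax}. Put
\[
Q_n(\theta)=\sup_{R,\ \|\xi\|\le1}\Pn\Big[1\{X\in R\}\Big\{\xi'\widehat U-\max_{y\in\mathcal M_\theta(X)}\xi'y\Big\}\Big],
\]
where $R$ ranges over all products of intervals in $\R^p$.

Second, the symmetric matrix
\[
B_\theta=\det(M_\theta'M_\theta)I_m-M_\theta\,\mathrm{adj}(M_\theta'M_\theta)M_\theta'
\]
is smooth in $(\theta,x)$ and satisfies $B_\theta M_\theta=0$. When $M_\theta$ has rank $L$, the kernel of $B_\theta$ is the column space of $M_\theta$. Put
\[
H_n(\theta,y)=\Pn\big[1\{X\le y\}B_\theta(X)\widehat U\big],\qquad y\in\R^p,
\]
with the inequality read componentwise. Let $\|H_n(\theta)\|$ be the norm in $L^2(\nu)$, where $\nu$ is the standard normal distribution on $\R^p$.

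Let $Q$ and $H$ be obtained by replacing $(\Pn,\widehat U)$ with $(\E,U)$, and let $\dot H$, $\dot H_n$ be the derivatives in $\theta$. The function $Q$ is continuous and nonnegative. By the separation theorem, $Q(\theta)=0$ if and only if $F(X)\in\mathcal M_\theta(X)$ a.s., and in that case $H(\theta)=0$.

\begin{theorem}\label{zeros}
Assume (a)--(f) and let $m\ge K^2+p+1$. For almost every $(t_1,\ldots,t_m)\in[0,\tau]^m$, the times are distinct and the following holds. The function $Q$ has no zero in $\Theta_L$ for $L<K$, and finitely many zeros in $\Theta_K$. At each of these, $\beta=\beta_0$ and $\dot H(\theta)$ is one-to-one as a map into $L^2(\nu)$. Under (g), the zeros are the relabellings of $\theta_0$.
\end{theorem}

The exceptional null set may depend on the true distribution. Times drawn at random from a density, independently of the data, avoid it with probability one. Only an upper bound on $K$ is needed to choose $m$.

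The estimator is computed in two steps. Let $\kappa_n=1/\log n$, and let $\theta^{(1)},\theta^{(2)},\ldots$ be the coordinates of $\theta$. Define $(\widehat K_n,\widetilde\theta_n)$ as a minimizer of
\begin{equation}\label{crit}
Q_n(\theta)+\|H_n(\theta)\|+\kappa_nL+\sum_i\kappa_n^{i+1}\theta^{(i)},\qquad 1\le L\le m,\quad\theta\in\Theta_L.
\end{equation}
The last sum breaks ties between the zeros of $Q$. Then set
\begin{align*}
\mathbb A_n&=\int\dot H_n(\widetilde\theta_n,y)'\dot H_n(\widetilde\theta_n,y)\,d\nu(y),\\
\widehat\theta_n&=\widetilde\theta_n-\mathbb A_n^{-1}\int\dot H_n(\widetilde\theta_n,y)'H_n(\widetilde\theta_n,y)\,d\nu(y),
\end{align*}
and let $\widehat\beta_n$ consist of the first $p$ coordinates of $\widehat\theta_n$. Estimators are defined arbitrarily when a required inverse does not exist.

\section{Asymptotic properties}\label{asym}

In the next two theorems, $m\ge K^2+p+1$ and the times are fixed outside the null set of Theorem \ref{zeros}. Let $\theta^*$ be the lexicographically smallest zero of $Q$ in $\Theta_K$.

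\begin{theorem}\label{cons}
Assume (a)--(f). Then $\mathbb P(\widehat K_n=K)\to1$ and $\widetilde\theta_n-\theta^*=O_p(n^{-1/2})$.
\end{theorem}

To estimate the variance, let $H_n^\eta(y)$ be the derivative of $H_n(\widetilde\theta_n,y)$ with respect to the value $\widehat\eta_n$ appearing in $\widehat U$. Define
\[
\widehat\psi_i=-\mathbb A_n^{-1}\int\dot H_n(\widetilde\theta_n,y)'\big[1\{X_i\le y\}B_{\widetilde\theta_n}(X_i)\widehat U_i+H_n^\eta(y)\widehat\iota_i\big]\,d\nu(y)
\]
and $\widehat\Sigma_n=n^{-1}\sum_i\widehat\psi_i\widehat\psi_i'$.

\begin{theorem}\label{normal}
Assume (a)--(f). Then $\sqrt n(\widehat\theta_n-\theta^*)$ converges in distribution to $N(0,\Sigma)$, where $\Sigma$ is positive definite, and $\widehat\Sigma_n\to\Sigma$ in probability. In particular,
\[
\sqrt n(\widehat\beta_n-\beta_0)\longrightarrow N(0,\Sigma_\beta)
\]
in distribution, where $\Sigma_\beta$ is the leading $p\times p$ block of $\Sigma$. Under (g), the remaining coordinates of $\theta^*$ are the increments $\Lambda_k(t_j)-\Lambda_k(t_1)$, for a fixed ordering of the strata.
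\end{theorem}

\noindent\textsc{Remark 5.} The $\pi_k$ are only measurable, so no rate of estimation can be guaranteed for them. This does no harm, because $\E[B_{\theta^*}(X)U|X]=0$ holds exactly and $B_\theta$ is computed without them. Wald intervals for the components of $\beta_0$ are therefore asymptotically valid at each fixed distribution satisfying the conditions.

\medskip
We now turn to uniform statements, and allow the strata to be arbitrarily close or equal. Fix $K$, the distribution of $X$ and that of $C$ given $X$, subject to (a) and (c). Let $\mathcal B$ have nonempty interior. If $D$ is present, assume that $\beta_Z\ne0$ for all $\beta\in\mathcal B$. For $0<c_2\le(4K)^{-2K}$, let $\mathcal P$ be the class of specifications with $K$ strata such that
\[
\beta_0\in\mathcal B,\qquad \pi_k\ge c_2,\qquad c_2\le\lambda_k\le1/c_2,\qquad k=1,\ldots,K.
\]
Take $t_j=j\tau/m$, $c_1=\tau/c_2$ and $\varepsilon=c_2\exp(-c_1\sup e^{\beta'x})$, the supremum being over $\mathcal B$ and the support of $X$. Let $\check\beta_n$ be the $\beta$-component of a minimizer $\check\theta_n$ of $Q_n$ over
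\[
\Theta^+=\{\theta\in\Theta_K:\ a_{j+1,k}-a_{jk}\ge c_2\tau/m\ \text{ for all }j<m\text{ and }k\le K\}.
\]

\begin{theorem}\label{minimax}
(i) There is an integer $m_0$, depending only on $K$, with the following property. Let $m\ge m_0$. Suppose that $G(t_j|x)=g_j(x,\eta_0)$ as in (f), and that $\sqrt n(\widehat\eta_n-\eta_0)$ is bounded in probability uniformly over $\mathcal P$. Then for some $\alpha>0$, $n^\alpha(\check\beta_n-\beta_0)$ is bounded in probability uniformly over $\mathcal P$.

(ii) There is $c>0$ such that for every unit vector $e\in\R^p$, every $n$ and every estimator $b_n$,
\[
\sup_{\mathcal P}\mathbb P\big(|b_n-e'\beta_0|\ge c\,n^{-1/(4K-2)}\big)\ge1/4 .
\]
\end{theorem}

The requirement on $\widehat\eta_n$ in (i) is trivial when $G$ is known. For the Kaplan--Meier estimator under independent censoring, it follows from the exponential inequality of Bitouz\'e et al.\ (1999).

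\section{Discussion}\label{disc}

We have shown that, given a continuous covariate with a nonzero effect, model (\ref{model}) determines its regression parameter under confounding by any finite set of overlapping strata. Under the further conditions (e) and (f), the usual $\sqrt n$ inference is available with no label and no model for the stratum probabilities. Detais and Dupuy (2008) do not need the continuous covariate, the distinct intensities or the censoring model, so our conditions replace theirs and do not contain them.

The identification rests on the exact proportionality of intensities within strata and on the finiteness of $K$. Both should be judged on scientific grounds. Theorem \ref{minimax}(ii) shows moreover that the convergence in Theorem \ref{normal} cannot be uniform when $K\ge2$, and that very large samples may be needed when there are many similar strata.

Some questions are left open. We do not claim that $\widehat\beta_n$ is semiparametrically efficient. The exponent $\alpha$ and the integer $m_0$ in Theorem \ref{minimax} are not explicit, and the exact minimax exponent is not determined. The bound $N^{2N+1}$ is probably far from sharp. Finally, (\ref{crit}) is not convex, and we have not studied the numerical behaviour of the estimator.

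\section*{Appendix A. Proofs of Theorems}

\subsection*{A.1 Proof of Theorem \ref{rigid}}

Consider the functions built from polynomials, the exponential function, and restrictions of analytic functions to compact boxes. A set is \emph{definable} if it is obtained from equations and inequalities between such functions by finitely many Boolean operations and projections.

We use the following result of van den Dries and Miller (1994). Every definable set is a finite disjoint union of \emph{cells}, which are definable embedded analytic submanifolds, each analytically diffeomorphic to some $\R^e$, $e\ge0$. The number of cells can be bounded uniformly over the fibres of a definable set. The dimension of a definable set is the largest such $e$, with $\dim\emptyset=-1$. It is monotone under inclusion, and a definable subset with empty interior in a cell has smaller dimension than the cell.

An \emph{arc} in a cell is the image of an affinely parametrized line of $\R^e$. It is analytic on $\R$. It can be chosen to pass through two given points, or through one given point with a given tangent vector.

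\begin{lemma}\label{cells}
Let $f(\omega,y)$, $y\in\R^N$, be built from polynomials and exponentials by composition. There is an integer $\mu$, depending only on $f$, such that for every set $\Omega$ of values of $\omega$, the set $\mathcal Z=\{y:f(\omega,y)=0\text{ for all }\omega\in\Omega\}$ is a disjoint union of at most $\mu$ cells. The same holds for $\{y:f(\omega,y)=0\text{ a.s.}\}$ when $\omega$ is a random vector.
\end{lemma}

\noindent\textbf{Proof.} Suppose that $r$ of the equations define a set $\mathcal Z'$ such that $\mathcal Z'\setminus\mathcal Z$ lies in a definable set of dimension at most $e$. This is true for $r=0$ and $e=N$. Decompose $\mathcal Z'$ into a number of cells bounded in terms of $f$ and $r$. Since $\mathcal Z$ is closed, any cell not contained in $\mathcal Z$ has dimension at most $e$. For each such cell, add an equation that does not hold identically on it. By analyticity, the solutions of this equation have empty interior in the cell. The enlarged system therefore has the same property with $e-1$ in place of $e$. After $N+1$ steps, $\mathcal Z$ is defined by a bounded number of equations, which proves the first claim.

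For the second claim, take a countable dense subset of the set in question, and let $\Omega$ consist of the values $\omega$ for which $f(\omega,\cdot)$ vanishes on this subset. Then $\Omega$ has probability one, and by continuity the set equals $\mathcal Z$. \eop

\begin{lemma}\label{powers}
Let $A_1,\ldots,A_N$ be real analytic functions on $\R$ that vanish at $0$.

(i) There is a set $E$ of at most $N^{2N+1}$ numbers with the following property. If $b,w\in\R^N$ and $\sum_jb_je^{-w_jA_j}\equiv0$, then
\[
\sum_{j:\ w_jA_j\equiv w_iA_i}b_j=0\qquad\text{for every $i$ such that $A_i\not\equiv0$ and $w_i\notin E$.}
\]

(ii) Suppose that the $A_j$ are distinct, and let $V_1,\ldots,V_N$ be finite-dimensional spaces of analytic functions on $\R$. For all but finitely many $u\in\R$, a relation $\sum_jf_je^{-uA_j}\equiv0$ with $f_j\in V_j$ forces every $f_j$ to vanish.
\end{lemma}

\noindent\textbf{Proof.} We first recall a classical fact. Let $\mathbb F$ be the field of meromorphic functions on a compact Riemann surface. If $f_1,\ldots,f_r\in\mathbb F$ have nonconstant differences, then $e^{f_1},\ldots,e^{f_r}$ are linearly independent over $\mathbb F$. Indeed, write a shortest relation, after renumbering, as $1+\sum_{i\ge2}g_ie^{f_i-f_1}=0$. Differentiation gives a shorter one, which must be trivial, so $dg_2/g_2=-d(f_2-f_1)$. This is impossible, since the left side has only simple poles and the right side has a multiple pole.

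\emph{Proof of (i).} Let $I\subset\{1,\ldots,N\}$ be such that the $A_j$, $j\in I$, span a space of dimension at least two. Consider the vectors $w\in\mathbb C^I$ with $w_j=0$ whenever $A_j\equiv0$. Let $\mathcal D_I$ be the set of those for which the functions $e^{-w_jA_j}$, $j\in I$, are linearly dependent. Let $\mathcal C_I\subset\mathcal D_I$ be the set where they are minimally dependent. The Taylor coefficients at $0$ of $e^{-w_jA_j}$ are polynomials in $w_j$. Hence $\mathcal D_I$ is algebraic and $\mathcal C_I$ is Zariski open in it.

We claim that $\mathcal C_I$ is finite. Otherwise, it contains all but finitely many points of an irreducible algebraic curve. Let $\mathbb F$ be the function field of this curve, and regard the $w_j$ as elements of $\mathbb F$. Cramer's rule, applied to the Taylor coefficients, gives $g_j\in\mathbb F$, not all zero, such that
\[
\sum_{j\in I}g_je^{-w_jA_j(s)}=0,\qquad s\in\R.
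\]
By minimality, no $g_j$ is zero and no proper nonempty subsum vanishes for all $s$.

For each $s$, partition $I$ according to the value of $w_jA_j(s)\in\mathbb F$ modulo constants. By the fact above, the subsum over each block vanishes at $s$. Some partition occurs for uncountably many $s$, and by analyticity its subsums vanish for all $s$. This partition therefore has a single block. It follows that
\[
A_i(s)\,dw_i=A_j(s)\,dw_j,\qquad i,j\in I,
\]
for uncountably many $s$, and hence for all $s$. Some $w_i$ is nonconstant on the curve, and for this index $A_i\not\equiv0$. Then every $A_j$, $j\in I$, is a multiple of $A_i$, contrary to the choice of $I$. The claim is proved.

The points of $\mathcal C_I$ are thus isolated in $\mathcal D_I$. Analytic functions are dependent if and only if their Wronskian vanishes identically. After removal of the exponential factors, the Wronskian at each $s$ is a polynomial in $w$ of degree at most $N^2/2$. By B\'ezout's inequality (Fulton, 1998, Section 12.3), any family of such polynomials in at most $N$ variables has at most $(N^2/2)^N$ isolated common zeros. Let $E$ consist of all coordinates of all points of all the $\mathcal C_I$. It has at most $N2^N(N^2/2)^N=N^{2N+1}$ elements.

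Now take a relation as in (i), and merge equal functions, keeping $i$ as the representative of its class. If the merged coefficient of $i$ is nonzero, then $i$ belongs to a minimally dependent set $I$ of distinct functions. The $A_j$, $j\in I$, cannot all be multiples of $A_i\not\equiv 0$, because the functions $e^{-cA_i}$, $c\in\R$, are linearly independent. Hence $w_i\in E$.

\emph{Proof of (ii).} Choose bases of the $V_j$, and multiply their elements by $e^{-uA_j}$. The Taylor coefficients of these products are polynomials in $u$. If the products are dependent for infinitely many $u$, all maximal minors of the array of coefficients vanish identically. Then $\sum_jP_j(u,s)e^{-uA_j(s)}=0$ for all $(u,s)$, where the $P_j$ are polynomials in $u$ with coefficients in $V_j$, not all zero. The functions $u\mapsto u^ie^{-au}$ are linearly independent. So $P_j(\cdot,s)=0$ whenever the $A_j(s)$ are distinct, which is true for a dense set of $s$. This is a contradiction. \eop

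We now prove the theorem. The curve $\gamma=(\Lambda,\widetilde\Lambda)$ lies in the set of $(a,\widetilde a)\in\R^N$ such that
\[
\sum_k\pi_k(x)e^{-r_k(x)a_k}=\sum_l\widetilde\pi_l(x)e^{-\widetilde r_l(x)\widetilde a_l}\qquad\text{for all }x\in\mathcal X.
\]
By Lemma \ref{cells}, this set is a finite union of cells. The preimage of a cell under $\gamma$ has at most countably many isolated points. Hence, for almost every $t$, $\gamma$ has derivative $(\lambda(t),\widetilde\lambda(t))$, and this derivative is tangent to the cell containing $\gamma(t)$.

Fix such a $t$. Take an arc $s\mapsto\gamma(t)+(A(s),\widetilde A(s))$ in that cell, passing through $\gamma(t)$ at $s=0$ with the same derivative. Let $q_k$ and $\widetilde q_l$ be the masses in (\ref{atoms}). For every $x$,
\[
\sum_kq_ke^{-r_k(x)A_k}-\sum_l\widetilde q_le^{-\widetilde r_l(x)\widetilde A_l}\equiv0 .
\]
Each $A_k$ is nonconstant, since its derivative at $0$ is $\lambda_k(t)>0$. Let $E_t$ be given by Lemma \ref{powers}(i). If no $r_k(x)$ lies in $E_t$, the terms with exponent $r_k(x)A_k$ cancel, for each $k$. The remaining terms have the same sign, so their coefficients are zero. Thus, as measures on functions,
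\begin{equation}\label{paths}
\sum_kq_k\,\delta_{r_k(x)A_k}=\sum_l\widetilde q_l\,\delta_{\widetilde r_l(x)\widetilde A_l}.
\end{equation}
Mapping each function to its derivative at $0$ gives (\ref{atoms}). \eop

\subsection*{A.2 Proof of Theorem \ref{idbeta}}

Mark the second specification by tildes. By (a), the distribution of $\mathcal O$ determines $F(\cdot|x)$ on $[0,\tau]$ for almost every $x$. If $D$ is absent and both regression parameters are zero, (i) is trivial. Otherwise, by symmetry, we may assume $\beta_{0,Z}\ne0$. Then $e^{\beta_0'X}$ has no atoms, by (c). So, for almost every $t$, (\ref{atoms}) holds a.s. All the masses are positive, and comparison of the largest atoms gives
\[
e^{\beta_0'X}\max_k\lambda_k(t)=e^{\widetilde\beta'X}\max_l\widetilde\lambda_l(t)\qquad\text{a.s.}
\]
Hence $(\beta_0-\widetilde\beta)'X$ is constant, and $\widetilde\beta=\beta_0$ by (c).

Under (e), the two sides of (\ref{atoms}) have $K$ and $L$ atoms for almost every $t$. So $L=K$, and there is a permutation $\sigma_t$ with $\widetilde\lambda_{\sigma_t(k)}(t)=\lambda_k(t)$ and $\widetilde q_{\sigma_t(k)}(t,X)=q_k(t,X)$ a.s. If $\sigma_t(k)=\sigma_s(l)$ for some $k\ne l$, then $\log\{\pi_k(X)/\pi_l(X)\}$ is a constant multiple of $e^{\beta_0'X}$. Under (g), therefore, $\sigma_t$ does not depend on $t$. Integration identifies the $\Lambda_k$, and the masses then identify the $\pi_k(X)$. \eop

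\subsection*{A.3 Proof of Theorem \ref{zeros}}

Write $u=e^{\beta_0'X}$, which has no atoms. Call a subset of $\R^K$ \emph{thin} if it is contained in finitely many hyperplanes of the form $\{a_k=c\}$ or $\{a_k-a_l=c\}$, $k\ne l$. Translations and permutations of the coordinates preserve thinness. The derivative of an absolutely continuous function vanishes almost everywhere on each of its level sets. Hence, by (b) and (e), $\Lambda(t)$ avoids any given thin set for almost every $t$.

\begin{lemma}\label{thin}
Fix a set of covariate values of positive probability, and read all identities below as holding a.s.\ on this set. Let $L\le K$, and let $\rho_k>0$, $v>0$, $w_l$, $\zeta_0$ and $\zeta_k$ ($k\le K$, $l\le L$) be given measurable functions of $X$. For every $a\in\R^K$ outside a thin set, the following holds.

(i) If $\sum_k\rho_ke^{-ua_k}=\sum_lw_le^{-vb_l}$ for some $b\in\R^L$, then $L=K$, $v/u$ is constant, and there is a permutation $\sigma$ such that $w_le^{-vb_l}=\rho_{\sigma(l)}e^{-ua_{\sigma(l)}}$ for all $l$.

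(ii) If $\sum_k(\zeta_k+\zeta_0a_k+b_k)\rho_ke^{-ua_k}=0$ for some $b\in\R^K$, then $\zeta_0$ is constant and $\zeta_k+\zeta_0a_k+b_k=0$ for all $k$.
\end{lemma}

\noindent\textbf{Proof.} In each case, the solutions $(a,b)$ form finitely many cells, by Lemma \ref{cells}. The cells on which some $a_k$ or some $a_k-a_l$ is constant project onto a thin set. Through any point $(a,b)$ of another cell passes an arc $(a+A(s),b+\widetilde A(s))$, with $A(0)=0$ and $\widetilde A(0)=0$, such that the $A_k$ are distinct and nonzero. To obtain it, join $(a,b)$ to a point of the cell outside finitely many proper analytic subsets. By continuity, the equation holds a.s.\ for all points of the arc simultaneously.

In case (i), apply Lemma \ref{powers}(i). Since $u\notin E$ a.s., each of the $K$ distinct functions $uA_k$ equals some $v\widetilde A_l$. So $L=K$, the matching is a bijection, and the matched coefficients are equal. The identity $u\sum_k|A_k(s)|=v\sum_l|\widetilde A_l(s)|$ shows that $v/u$ is constant. The bijection therefore does not depend on $X$.

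In case (ii), apply Lemma \ref{powers}(ii) with $V_k$ spanned by $1$, $A_k$ and $\widetilde A_k$. We obtain $\zeta_k+\zeta_0\{a_k+A_k(s)\}+b_k+\widetilde A_k(s)=0$ for all $s$. Taking $s=0$, and then a value with $A_1(s)\ne0$, gives the two conclusions. \eop

Call \emph{slice} a set of covariate values, of positive probability, obtained by fixing $D$. By (c), an analytic function of $X$ is either identically zero or a.s.\ nonzero on a slice. Write $v=e^{\beta'X}$. The proof has three steps: (i) we discard spurious solutions by a dimension count, (ii) we describe the zeros of $Q$, (iii) we show that $\dot H$ is one-to-one there.

\medskip
\noindent\emph{Step (i).} Fix a slice, an integer $L\le K$, a set $J\subset\{1,\ldots,m\}$ of size $L$ containing $1$, and the times $t_j$, $j\in J$. In this step, identities hold a.s.\ on the slice.

A \emph{candidate} is a vector $\omega=(\beta,a_{jl};j\in J\setminus\{1\},l\le L)$ in $\mathcal B\times[-c_1,c_1]^{L(L-1)}$ for which the matrix $M_\omega=(e^{-va_{jl}})_{j\in J,l\le L}$ is a.s.\ invertible. It determines weights $w=M_\omega^{-1}(F(t_j|X))_{j\in J}$. Say that $\omega$ \emph{fits at $t$} if
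\[
F(t|X)=\sum_lw_le^{-vb_l}\qquad\text{for some }b\in[-c_1,c_1]^L.
\]
Let $\bar c=(1+c_1)(1+\sup v/u)$, the supremum being over $\mathcal B$ and the support of $X$. Say that $\omega$ is \emph{genuine} if $L=K$ and
\begin{equation}\label{genuine}
v=\gamma_0u,\qquad w_l=\pi_{\sigma(l)}e^{\gamma_lu},\quad l\le K,
\end{equation}
for some permutation $\sigma$ and constants $\gamma_0,\ldots,\gamma_K\in[-\bar c,\bar c]$. By Lemma \ref{thin}(i) with $\rho=\pi$, a candidate that is not genuine fits only at a null set of times.

All three properties are definable, jointly in $\omega$ and the values of $\Lambda$ at the times involved. Indeed, multiply each identity by $\det M_\omega$. It then states that a certain mean square over the slice vanishes, while invertibility states that the mean square of $\det M_\omega$ does not vanish. Since $X$ and the $\pi_k$ are bounded, these mean squares are entire functions of the parameters, which range over compact boxes. In particular, the sets of times considered below are Borel sets.

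Let $\Omega$ be a definable set of candidates that are not genuine, of dimension $e\ge0$. Apply Fubini's theorem on each $e$-dimensional cell of $\Omega$, with Lebesgue measure carried over from $\R^e$ (a point mass if $e=0$). For almost every $t$, the candidates that fit at $t$ form a definable null subset of each such cell. The elements of $\Omega$ that fit at $t$ therefore form a set of dimension less than $e$.

The initial dimension is at most $p+L(L-1)$, and there are $m-L>p+L(L-1)$ further times. Hence, for almost every $(t_1,\ldots,t_m)$, every candidate that fits at all the $t_j$, $j\notin J$, is genuine. This holds simultaneously for the finitely many choices of the slice, $L$ and $J$.

\medskip
\noindent\emph{Step (ii).} Let $L\le K$, $\theta\in\Theta_L$ and $Q(\theta)=0$. On a given slice, choose a largest minor of $M_\theta$ that is not identically zero. We may choose it to contain the first row, which consists of ones. Its columns a.s.\ span the column space of $M_\theta(X)$, and this space contains $F(X)$. The minor thus defines a candidate that fits at all the other times, and so is genuine.

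It follows that $L=K$, that $M_\theta(X)$ has rank $K$ a.s., and that $F(X)=M_\theta(X)\rho$ for a unique $\rho$, which satisfies (\ref{genuine}) in place of $w$ on the slice. Each $F(t_j|X)$ is then of the form $\sum_k\pi_ke^{-ub_k}$ with the same summands as $\sum_l\rho_le^{-va_{jl}}$. Apply Lemma \ref{thin}(i) with both sets of weights equal to $\pi$ and both relative risks equal to $u$. The resulting thin set depends neither on $\theta$ nor on the times. For almost all times, we obtain permutations $\sigma_j$, which may depend on the slice, such that on the slice
\begin{equation}\label{match}
\rho_le^{-va_{jl}}=q_{\sigma_j(l)}(t_j,X),\qquad j\le m,\quad l\le K.
\end{equation}
Multiplying over $l$ and comparing $j=2$ with $j=1$ gives
\[
v\sum_la_{2l}=u\sum_k\{\Lambda_k(t_2)-\Lambda_k(t_1)\}\ne0 .
\]
The two sums do not depend on the slice. So $v/u$ is a.s.\ constant, and $\beta=\beta_0$ by (c). Now (\ref{match}) reads
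\begin{equation}\label{form}
\rho_l=q_{\sigma_1(l)}(t_1,X),\qquad
a_{jl}=\Lambda_{\sigma_j(l)}(t_j)-\Lambda_{\sigma_1(l)}(t_1)+\frac1u\log\frac{\pi_{\sigma_1(l)}}{\pi_{\sigma_j(l)}},
\end{equation}
where the last term must be constant on the slice. Thus $\theta$ is determined by the permutations, and there are finitely many zeros. On the slice given by (g), we must have $\sigma_j=\sigma_1$ for all $j$, so that $\theta$ is a relabelling of $\theta_0$.

\medskip
\noindent\emph{Step (iii).} By Lemma \ref{thin}(ii) with $\rho=\pi$ and all $\zeta$'s zero, the variables $q_1(t,X),\ldots,q_K(t,X)$ are linearly independent on each slice for almost every $t$. In view of (\ref{match}), we may assume that
\begin{equation}\label{indep}
\text{for each $j$, the variables $\rho_le^{-ua_{jl}}$, $l\le K$, are linearly independent.}
\end{equation}
Let $h=(h_\beta,h_{jl})$ be a direction, with $h_{1l}=0$, and let $\dot M[h]$ be the derivative of $M_\theta$ in this direction. Differentiating $B_\theta M_\theta=0$ gives, at a zero of $Q$,
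\begin{equation}\label{deriv}
\dot H(\theta,y)h=-\E\big[1\{X\le y\}B_\theta\dot M[h]\rho\big].
\end{equation}
If this vanishes for $\nu$-almost every $y$, it vanishes for all $y$ by right continuity. Then $\dot M[h]\rho$ lies a.s.\ in the column space of $M_\theta$. Since $u\rho_l>0$, there are functions $\zeta_l$ of $X$ such that
\begin{equation}\label{lin}
\sum_l(\zeta_l+a_{jl}h_\beta'X+h_{jl})\rho_le^{-ua_{jl}}=0\quad\text{a.s.},\qquad j=1,\ldots,m.
\end{equation}

Fix one of the finitely many systems of permutations in (\ref{form}). Then $\rho$ depends on the times only through $t_1$, and $(a_{jl})_l$ is a permuted translate of $\Lambda(t_j)$, the translation depending only on $t_1$. Fix also a set $J\ni1$ of $K$ rows and the times $t_j$, $j\in J$, such that the corresponding minor is a.s.\ nonzero. Every zero of $Q$ admits such a $J$, because its minors are analytic functions of $u$.

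Let $\mathcal V$ be the space of pairs $(h_\beta,\zeta)$ that satisfy (\ref{lin}) for $j\in J$, for some $h_{jl}$ with $h_{1l}=0$. These equations determine $\zeta$, so $\dim\mathcal V\le p+K(K-1)$. Suppose that a given element of $\mathcal V$ can also satisfy (\ref{lin}) for some $j\notin J$ and a non-null set of values of $t_j$. By Lemma \ref{thin}(ii), $h_\beta'X$ and the $\zeta_l$ are constant. Then $h_\beta=0$ by (c), and $\zeta=0$ by (\ref{indep}) and the equation for $j=1$.

Consequently, for almost every choice, each further time strictly reduces the space of solutions until it is $\{0\}$. Since $m-K\ge p+K(K-1)$, equations (\ref{lin}) force $h_\beta=0$ and $\zeta=0$ for almost all times. (Fubini's theorem applies, since a failure amounts to the vanishing of a Gram determinant that is continuous in the times.) Finally, (\ref{indep}) gives $h_{jl}=0$ for all $j$ and $l$. \eop

\subsection*{A.4 Proof of Theorem \ref{cons}}

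With $U$ in place of $\widehat U$, the functions averaged in $Q_n$ and $H_n$ are products of indicators of rectangles and of bounded functions that are Lipschitz in a bounded Euclidean parameter. They have polynomial uniform covering numbers, so the expected supremum of their empirical process is bounded, uniformly in $n$ and in the distribution (van der Vaart and Wellner, 1996, Theorem 2.14.1). Moreover, $\max_i\|\widehat U_i-U_i\|=O_p(n^{-1/2})$ by (a) and (f). Therefore
\begin{equation}\label{unif}
\max_{L\le m}\sup_{\theta\in\Theta_L}\big\{|Q_n(\theta)-Q(\theta)|+\|H_n(\theta)-H(\theta)\|\big\}=O_p(n^{-1/2}).
\end{equation}

Let $\ell_n(\theta)$ be the last sum in (\ref{crit}). Its supremum norm and its Lipschitz constant are $O(\kappa_n^2)$. At $(K,\theta^*)$, the criterion equals $\kappa_nK+O_p(\kappa_n^2)$. For $L>K$, it is at least $\kappa_n(K+1)-O(\kappa_n^2)$. For $L<K$, it is bounded away from zero with probability tending to one, by (\ref{unif}), compactness and Theorem \ref{zeros}. Hence $\mathbb P(\widehat K_n=K)\to1$.

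On $\Theta_K$, the function $Q+\|H\|$ is at least $c$ times the distance to the finite zero set of $Q$, for some $c>0$. Near the zeros this follows from the injectivity of $\dot H$, and elsewhere from compactness. Let $\theta^\circ$ be a zero nearest to $\widetilde\theta_n$. Comparing the criterion at $\widetilde\theta_n$ and $\theta^*$ gives
\[
\{c-O(\kappa_n^2)\}\|\widetilde\theta_n-\theta^\circ\|+\ell_n(\theta^\circ)-\ell_n(\theta^*)\le O_p(n^{-1/2}).
\]
If $\theta^\circ\ne\theta^*$ and $i$ is the first coordinate where they differ, then $\ell_n(\theta^\circ)-\ell_n(\theta^*)$ is positive and of exact order $\kappa_n^{i+1}$, which dominates $n^{-1/2}$. So $\theta^\circ=\theta^*$ with probability tending to one, and the rate follows. \eop

\subsection*{A.5 Proof of Theorem \ref{normal}}

Evaluate $B$, $M$ and $\dot H$ at $\theta^*$. Let $H^\eta$ be the population version of $H_n^\eta$ at $(\theta^*,\eta_0)$. The summands of $H_n$ have bounded second derivatives in $(\theta,\eta)$ near this point. By Theorem \ref{cons} and the law of large numbers in $L^2(\nu)$, we have $\dot H_n(\widetilde\theta_n)\to\dot H$ and $H_n^\eta\to H^\eta$ in probability. Thus $\mathbb A_n\to\mathbb A=\int\dot H'\dot H\,d\nu$, which is invertible by Theorem \ref{zeros}. Taylor's formula gives, in $L^2(\nu)$,
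\[
H_n(\widetilde\theta_n,y)=\dot H_n(\widetilde\theta_n,y)(\widetilde\theta_n-\theta^*)+\Pn\big[1\{X\le y\}BU+H^\eta(y)\iota\big]+o_p(n^{-1/2}).
\]
The bracket is centred, since $\E[BU|X]=0$. Substituting into the definition of $\widehat\theta_n$, we get $\widehat\theta_n-\theta^*=\Pn\psi+o_p(n^{-1/2})$, where
\[
\psi=-\mathbb A^{-1}\int\dot H(y)'\big[1\{X\le y\}BU+H^\eta(y)\iota\big]\,d\nu(y).
\]
The central limit theorem applies with $\Sigma=\E[\psi\psi']$. The same convergences and (f) give $n^{-1}\sum_i\|\widehat\psi_i-\psi(\mathcal O_i)\|^2=o_p(1)$, so that $\widehat\Sigma_n\to\Sigma$.

It remains to show that $\Sigma$ is nonsingular. Suppose that $h'\mathbb A\psi=0$ a.s., and put $\phi(X)=B\int1\{X\le y\}\dot H(y)h\,d\nu(y)$. Taking the conditional expectation given $(T^0,X)$ yields
\[
\sum_j\phi_j(X)1\{T^0\ge t_j\}=0\qquad\text{a.s.}
\]
Given $X$, the time $T^0$ falls with positive probability between any two of the $t_j$ and beyond the last one. Hence $\phi(X)=0$ a.s. By (\ref{deriv}), $h'\mathbb Ah=-\E[\phi(X)'\dot M[h]\rho]=0$, so $h=0$. The statements on the coordinates of $\theta^*$ are part of Theorem \ref{zeros}. \eop

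\subsection*{A.6 Proof of Theorem \ref{minimax}}

\emph{Proof of (i).} Let $\mu$ be given by Lemma \ref{cells} for the function $\sum_k\rho_ke^{-ua_k}-\sum_k\widetilde\rho_ke^{-v\widetilde a_k}$, with $\omega=(\rho,\widetilde\rho,u,v)$ and $y=(a,\widetilde a)$. Put $m_0=\mu+1$ and $e_K=(2K)^{4K+1}$.

In each slice, choose $d(e_K+1)+1$ points $x_i$ with two properties. First, any $d+1$ of their $Z$-components are affinely independent. Second, the cube of the slice with centre $x_i$ and side $h$ has probability at least $ch^d$ for all $h\le1$ and some $c>0$. By the Lebesgue differentiation theorem, the second property holds on a set of positive Lebesgue measure, so this choice is possible.

We claim that if $\theta,\widetilde\theta\in\Theta^+$ and $\rho_i,\widetilde\rho_i\in[\varepsilon,1]^K$, then
\begin{equation}\label{claim}
M_\theta(x_i)\rho_i=M_{\widetilde\theta}(x_i)\widetilde\rho_i\ \text{ for all }i\quad\Longrightarrow\quad\beta=\widetilde\beta.
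\end{equation}
As in A.2, we may assume $\beta_Z\ne0$. The $m$ points $(a_{jk},\widetilde a_{jk})_{k\le K}$ all solve the same family of equations, indexed by $i$. Since $m>\mu$, two of them, with indices $j<j'$, lie in one cell. Join them by an arc. No coordinate is constant along it, by the definition of $\Theta^+$. The argument leading to (\ref{paths}) applies to this arc. Evaluating at its second point and comparing the largest atoms gives
\[
e^{\beta'x_i}\max_k(a_{j'k}-a_{jk})=e^{\widetilde\beta'x_i}\max_k(\widetilde a_{j'k}-\widetilde a_{jk}),
\]
unless $e^{\beta'x_i}$ belongs to a set of at most $e_K$ numbers. At most $de_K$ points are excluded in each slice, so at least $d+1$ affinely independent points remain. Hence $(\beta-\widetilde\beta)'x$ takes one and the same value on all slices, and (c) gives (\ref{claim}).

We now use {\L}ojasiewicz's inequality (Bierstone and Milman, 1988, Theorem 6.4). If $f$ and $g$ are analytic near a compact polytope, and $g$ vanishes at every zero of $f$ in the polytope, then $|g|^r\le c|f|$ on the polytope for some $r,c>0$. Apply it to $f=\sum_i\|M_\theta(x_i)\rho_i-M_{\widetilde\theta}(x_i)\widetilde\rho_i\|^2$ and $g=\|\beta-\widetilde\beta\|^2$. Minimizing over the weights gives
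\[
\varrho(\theta,\widetilde\theta):=\max_i\,\mathrm{dist}\{\mathcal M_\theta(x_i),\mathcal M_{\widetilde\theta}(x_i)\}\ge c\|\beta-\widetilde\beta\|^r,\qquad\theta,\widetilde\theta\in\Theta^+.
\]
Here and below, $c$ denotes positive constants that do not depend on the element of $\mathcal P$.

For every element of $\mathcal P$, we have $\theta_0\in\Theta^+$ and $F(X)\in\mathcal M_{\theta_0}(X)$ a.s. Let $\varrho=\varrho(\theta_0,\theta)>0$ be attained at $x_i$. Some unit vector $\xi$ satisfies
\[
\min_{y\in\mathcal M_{\theta_0}(x_i)}\xi'y-\max_{y\in\mathcal M_\theta(x_i)}\xi'y=\varrho .
\]
The matrices $M_\theta(x)$ are uniformly Lipschitz in $x$, so this gap is at least $\varrho/2$ on the cube of side $c\varrho$ centred at $x_i$. Using this cube and $\xi$ in the definition of $Q$, we find
\[
Q(\theta)\ge c\varrho^{d+1}\ge c\|\beta-\beta_0\|^{r(d+1)}.
\]
Finally, $Q(\check\theta_n)\le2\sup|Q_n-Q|$, which is $O_p(n^{-1/2})$ uniformly over $\mathcal P$ by the proof of (\ref{unif}). This proves (i) with $\alpha=1/\{2r(d+1)\}$.

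\medskip
\noindent\emph{Proof of (ii).} Let $\beta$ be the centre of $\mathcal B$, let $0<h\le1/(2K)$, and put $\widetilde\beta=\beta+c'he$. Take the constant intensities $\lambda_k=1+(2k-1)h$ and $\widetilde\lambda_k=1+2kh$. For each $x$, define
\[
y_{2k-1}=\lambda_k,\qquad y_{2k}=\widetilde\lambda_k\exp(c'he'x),\qquad\varpi_i=\prod_{j\ne i}|y_i-y_j|^{-1}.
\]
Choose $c'>0$, independently of $h$ and $e$, so that $\widetilde\beta\in\mathcal B$ and $|y_i-1-ih|\le h/4$ on the support of $X$. The $y_i$ are then increasing, with mutual distances between $h/2$ and $2Kh$. For smooth $f$, the mean value formula for divided differences gives
\begin{equation}\label{divided}
\sum_{i=1}^{2K}(-1)^i\varpi_if(y_i)=\frac{f^{(2K-1)}(y)}{(2K-1)!}\qquad\text{for some }y\in[y_1,y_{2K}].
\end{equation}
Taking $f=1$ shows that the odd and the even $\varpi_i$ have the same sum $\varpi\ge(2Kh)^{1-2K}$. Set $\pi_k(x)=\varpi_{2k-1}/\varpi$ and $\widetilde\pi_k(x)=\varpi_{2k}/\varpi$. The ratio of any two $\varpi_i$ is at most $(4K)^{2K-1}$, so these probabilities are at least $(4K)^{-2K}\ge c_2$. Both specifications therefore belong to $\mathcal P$.

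Apply (\ref{divided}) to $f(y)=uye^{-uyt}$ and to $f(y)=e^{-uy\tau}$, with $u=e^{\beta'x}$. It shows that the two conditional densities of $\min(T^0,\tau)$, with respect to Lebesgue measure plus a unit mass at $\tau$, differ by $O(h^{2K-1})$ uniformly. They are also bounded away from zero. The $\chi^2$ divergence between the two distributions of $(\min(T^0,\tau),X)$ is thus $O(h^{4K-2})$. By (a), the same bound holds for $\mathcal O$.

Take $h=c''n^{-1/(4K-2)}$ with $c''$ small. The two distributions of the sample are then at total variation distance at most $1/2$, while the two values of $e'\beta$ differ by $c'h$. Under one of them, any estimator errs by at least $c'h/2$ with probability at least $1/4$. \eop

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
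\item Andrews, D. W. K. and Shi, X. (2013). Inference based on conditional moment inequalities. \emph{Econometrica} 81, 609--666.
\item Ax, J. (1971). On Schanuel's conjectures. \emph{Ann. Math.} 93, 252--268.
\item Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67, 5--42.
\item Bitouz\'e, D., Laurent, B. and Massart, P. (1999). A Dvoretzky--Kiefer--Wolfowitz type inequality for the Kaplan--Meier estimator. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 35, 735--763.
\item Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.
\item Cox, D. R. (1972). Regression models and life-tables. \emph{J. R. Statist. Soc.} B 34, 187--220.
\item Detais, A. and Dupuy, J.-F. (2008). Maximum likelihood estimation in a partially observed stratified regression model with censored data. arXiv:0805.0745.
\item Dom\'inguez, M. A. and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. \emph{Econometrica} 72, 1601--1615.
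\item Dupuy, J.-F. and Leconte, E. (2009). A study of regression calibration in a partially observed stratified Cox model. \emph{J. Statist. Plann. Inference} 139, 317--328.
\item Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Rev. Econ. Stud.} 49, 403--409.
\item Fei, T., Hanfelt, J. J. and Peng, L. (2024). Latent class proportional hazards regression with heterogeneous survival data. \emph{Stat. Interface} 17, 79--90.
\item Fulton, W. (1998). \emph{Intersection Theory}, 2nd edn. Springer.
\item Gardner, J. (2020). Identification and estimation of average causal effects when treatment status is ignorable within unobserved strata. \emph{Econometric Rev.} 39, 1014--1041.
\item Heckman, J. and Singer, B. (1984). The identifiability of the proportional hazard model. \emph{Rev. Econ. Stud.} 51, 231--241.
\item Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46, 2844--2870.
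\item Henry, M., Kitamura, Y. and Salani\'e, B. (2014). Partial identification of finite mixtures in econometric models. \emph{Quant. Econ.} 5, 123--144.
\item Honor\'e, B. E. (1993). Identification results for duration models with multiple spells. \emph{Rev. Econ. Stud.} 60, 241--246.
\item Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.
\item Liu, X. (2026). What do survival data identify about individuals? Latent mechanisms and sharp identified sets. arXiv:2603.24276.
\item Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.
\item Nagpal, C., Yadlowsky, S., Rostamzadeh, N. and Heller, K. (2021). Deep Cox mixtures for survival regression. arXiv:2101.06536.
\item Reznick, B. (2001). Patterns of dependence among powers of polynomials. arXiv:math/0106060.
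\item Saha, A., Bates, S. and Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.
\item Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12, 553--583.
\item van den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions. \emph{Israel J. Math.} 85, 19--56.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wang, L., Tchetgen Tchetgen, E., Martinussen, T. and Vansteelandt, S. (2023). Instrumental variable estimation of the causal hazard ratio. \emph{Biometrics} 79, 539--550.
\item Wong, K. Y., Zeng, D. and Lin, D. Y. (2022). Semiparametric latent-class models for multivariate longitudinal and survival data. \emph{Ann. Statist.} 50, 487--510.
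\end{list}
\end{document}
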